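# A critical dimension for optimal subsampling in generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**
The rate of convergence of an additive model does not depend on the number $d$ of smooth components. We ask whether the same holds for the number of rows needed to reproduce its full-data fit. We study the logistic additive model, fitted by cubic smoothing splines without rank reduction and with smoothing parameter of order $n^{-4/5}$. The $n$ rows are independent, with covariate density bounded above and below on the unit cube. Selected rows are weighted inversely to their absolute full-data residuals. For even $r\asymp n^\alpha$ with $1/5<\alpha\le3/10$, we determine, up to a factor $n^{o(1)}$, the supremum distance between the full-data fit and the fit on the best subsample of size $r$. If the subsample keeps the full-data penalty, this distance is polynomially smaller than the statistical error $n^{-2/5}$ exactly when
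$$\alpha>\max\Big\{\frac15,\ \frac{6d-15}{20d-15}\Big\}.$$
Dimension is therefore harmless up to six components, and from seven on it raises the exponent towards $3/10$. The same obstruction holds for equal weights. A suitably larger penalty on the subsample restores the exponent $1/5$ in every dimension. The upper bounds are existence results that use the full-data fit.

**Keywords** Big data analysis · Smoothing splines · Curse of dimensionality

## 1 Introduction

A dataset that is too large to analyze conveniently is often replaced by a small weighted subsample. For any model, a basic question is how small this subsample can be before the fit changes by more than its own statistical error.

For logistic regression, Wang et al. (2018) derive sampling probabilities that minimize the asymptotic variance, and Ai et al. (2021) extend them to generalized linear models. These probabilities are proportional to an absolute residual times a function of the covariates. The residual factor alone is the local case-control rule of Fithian and Hastie (2014). Li et al. (2025) carry this approach to generalized additive models (GAM) with a fixed basis and obtain error $r^{-1/2}$ from $r$ rows. Vayness and Sangnier (2026) prove asymptotic normality at this rate in reproducing kernel Hilbert spaces, when the regularization parameter has a positive limit.

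For nonparametric fits, Zhang et al. (2024) select subsamples that resemble orthogonal arrays, and Gong et al. (2024) thin kernel regression data to about $\sqrt n$ rows. Another line of work asks what the best subset can do. Ma et al. (2018) analyze the best subset of fixed size of a random sample for a Gaussian mean. Hanneke et al. (2025) treat worst-case datasets for linear models, and Turner et al. (2021) treat density estimation. For linear learners and synthetic examples, Liu and Zhu (2016) show that the smallest training set can depend on the regularization parameter.

To our knowledge, none of this work determines how many rows a GAM needs when its smoothing parameter decreases at the optimal rate. The dimensionality reduction principle of Stone (1986) suggests about $n^{1/5}$, the effective degrees of freedom, whatever the number $d$ of components. The formulation of Li et al. (2025) raises a second question. Their algorithm gives the subsample its own penalty matrix $\boldsymbol S_\lambda^*$, while their theory uses the full-data matrix $\boldsymbol S_\lambda$. Does it matter which is used?

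We answer both questions for logistic cubic smoothing splines on independent data, in the supremum norm, with residual weights and exponents of $r$ up to $3/10$. With the full-data penalty, the exponent $1/5$ is correct for $d\le6$ and wrong for $d\ge7$, and we find the exact exponent in every dimension. With a suitably larger penalty, $1/5$ is always correct. Our lower bounds hold for all subsamples simultaneously, so they apply to every selection rule. The subsamples that attain them are tightly clustered in each coordinate. We prove that they exist but give no fast way to find them.

Section 2 introduces the model and presents the lower and upper bounds. Section 3 derives the critical subsample size. Section 4 concludes, and the Appendix contains the proofs.

## 2 The best subsample for GAM

### 2.1 Generalized additive models

Let $\sigma(t)=e^t/(1+e^t)$. We make the following assumptions throughout.

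**Assumption 1** The rows $(x_i,y_i)$, $i=1,\dots,n$, are independent and identically distributed. The vector $x_i$ has a density on $[0,1]^d$ that is bounded above and away from zero, and $d\ge1$ is fixed.

**Assumption 2** The response is binary, with $P(y=1\mid x)=\mu_0(x)=\sigma(\eta_0(x))$. Here $\eta_0(x)=\sum_jf_{0j}(x_j)$, and each $f_{0j}$ has a bounded second derivative.

**Assumption 3** The smoothing parameters are $\lambda\asymp n^{-4/5}$ for the full data and $\lambda^*=n^b\lambda$ for the subsample. The subsample size $r$ is even and $r\asymp n^\alpha$. The exponents $b\ge0$ and $0<\alpha<1$ are fixed.

Constants $c,C>0$ may change from line to line and do not depend on $n$. "With high probability" (w.h.p.) means with probability tending to one. We write
$$\rho=n^{-2/5}(\log n)^{1/2},\qquad D=n^{1/5}(\log n)^{1/2}.$$

For a measure $Q$ on the rows, let $Q[\cdot]$ denote integration. The *fit* with measure $Q$ and smoothing parameter $\lambda'$ maximizes
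$$Q\big[y\eta-\log(1+e^\eta)\big]-\frac{\lambda'}2\sum_{j=1}^d\int_0^1(f_j'')^2 \tag{1}$$
over $\eta=\sum_jf_j(x_j)$ with $f_j$ in the Sobolev space $H^2[0,1]$. This is the objective of Li et al. (2025), normalized by $n$, with a common smoothing parameter, no parametric covariates and no truncation of the basis. The intercept is absorbed in the $f_j$. Sum-to-zero constraints only shift components by constants and do not affect $\eta$.

The score equations are
$$\lambda'\int f_j''\varphi''=Q\big[(y-\sigma(\eta))\varphi(x_j)\big],\qquad\varphi\in H^2[0,1]. \tag{2}$$
They imply that $f_j$ is a cubic spline with
$$\lambda'f_j'''(t)=Q\big[(y-\sigma(\eta))1(x_j\le t)\big],\qquad f_j''(0)=f_j''(1)=0. \tag{3}$$

Let $\hat\eta=\sum_j\hat f_j$ be the fit with the empirical measure $P_n$ and parameter $\lambda$, and put $\hat\mu=\sigma(\hat\eta)$. A *subsample* is a set $S$ of $r$ distinct rows. Given weights $w_i$, let $\tilde\eta=\sum_j\tilde f_j$ be the fit with measure $\sum_{i\in S}w_i\delta_{(x_i,y_i)}$ and parameter $\lambda^*$. Its error is
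$$E(S,w)=\|\tilde\eta-\hat\eta\|_\infty,$$
taken to be infinite if the fit does not exist.

We first need a stability result. Divide $[0,1]$ into $H=\lceil n^{1/5}\log n\rceil$ equal cells $I_a$. Call a probability measure $Q_0$ on the rows *regular* if there are a fixed $\gamma>0$ and a density $c\le p_0\le C$ on $[0,1]^d$ with the following property. For all $j,k$, including $j=k$, the $H\times H$ matrix with entries
$$H\Big\{Q_0(x_j\in I_a,\ x_k\in I_{a'})-\int_{x_j\in I_a,\,x_k\in I_{a'}}p_0\Big\}$$
has spectral norm at most $n^{-\gamma}$. Put $|\varphi|_h=\|\varphi\|_1+h^2\|\varphi''\|_1$.

**Lemma 1** *Let $cQ_0\le Q\le CQ_0$ with $Q_0$ regular, let $cn^{-4/5}\le\lambda'\le1$, and put $h=\lambda'^{1/4}$. Suppose that $\eta_1=\sum_jf_{1j}$, with $f_{1j}\in H^2[0,1]$, satisfies $\|\eta_1\|_\infty\le C$ and*
$$\Big|Q\big[(y-\sigma(\eta_1))\varphi(x_j)\big]-\lambda'\int f_{1j}''\varphi''\Big|\le\zeta|\varphi|_h$$
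*for all $j$ and $\varphi$, where $\zeta\to0$. Then, for large $n$, the fit exists, is unique, and is within $C\zeta$ of $\eta_1$ in supremum norm.*

**Lemma 2** *W.h.p., $P_n$ is regular, $\|\hat\eta-\eta_0\|_\infty\le C\rho$, and $\max_j\|\hat f_j'''\|_\infty\le CD$.*

Lemma 1 does not require the $H^2$ two-dimensional cells to be occupied, which matters because our subsamples have far fewer than $H^2$ rows. Lemma 2 identifies $n^{-2/5}$ as the benchmark for the subsampling error.

### 2.2 A lower bound for general weights

We call the weights *smooth* if, w.h.p. and uniformly in $i$,
$$rw_i=\omega_n(x_i,y_i)\{1+O(\rho)\},$$
where $\omega_n$ is deterministic, $c\le\omega_n\le C$, and the Lipschitz constant of $\omega_n$ in $x$ is $o(r)$.

Equal weights are smooth. By Lemma 2, so are the weights $1/(nr\pi_i)$ for $\pi_i\propto|y_i-\hat\mu(x_i)|\,g(x_i,\hat\mu(x_i))$, with $g$ a fixed positive Lipschitz function. This is the form of the L-optimal probabilities for a fixed smooth basis.

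By (3), each selected row makes $\tilde f_j'''$ jump by an amount of order $1/(r\lambda^*)$. Such jumps can only be hidden by placing them close together. The next lemma limits how well this can be done in all coordinates at once.

**Lemma 3** *Let $\xi_i=\xi_n(x_i,y_i)$, where $\xi_n$ is deterministic, $c\le|\xi_n|\le C$, and its Lipschitz constant in $x$ is $o(r)$. Fix $0<\varepsilon<1$ and put $\delta=n^{-\varepsilon}r^{-1}(r/n)^{1/d}$. There is a constant $K$ such that, w.h.p., every subsample $S$ has the following property.*

*For some $j$, there are $m\le K$ consecutive order statistics $t_1<\dots<t_m$ of $(x_{ij})_{i\in S}$ with $t_m-t_1\le K/r$ and*
$$\inf_{P\ \mathrm{cubic}}\ \sup_{t\in[t_1,t_m]}\Big|P(t)+\frac16\sum_{l=1}^m\xi_l(t-t_l)_+^3\Big|>\delta^3, \tag{4}$$
*where $\xi_l$ is the coefficient of the row at $t_l$.*

*If $d\ge4$ and $\delta$ is defined with $d-3$ in place of $d$, the conclusion holds simultaneously for all coefficients with $c\le|\xi_i|\le C$.*

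Define
$$\tau_d=\frac1{\lambda^*r^4}\Big(\frac rn\Big)^{3/d}.$$

**Theorem 1** *Let $\alpha>1/5$ and $\varepsilon>0$.*

*(a) For smooth weights, w.h.p. every subsample satisfies*
$$E(S,w)+n^{1/5}r^{-3}\ge n^{-\varepsilon}\tau_d.$$

*(b) If $d\ge4$, the same holds with $\tau_{d-3}$ in place of $\tau_d$, simultaneously for all subsamples and all weights in $[c/r,C/r]$.*

Theorem 1 allows the subsample to be chosen with knowledge of all the data and of $\eta_0$. Part (b) also allows the weights to be calibrated after selection.

### 2.3 The optimal rate under residual weights

The probabilities $\pi_i\propto|y_i-\hat\mu(x_i)|$ give the *residual weights*
$$w_i=\frac{\hat c}{r\,|y_i-\hat\mu(x_i)|},\qquad\hat c=P_n|y-\hat\mu|.$$
These weights are smooth, and every weighted residual equals $\pm\hat c/r$. Let $E_r$ be the minimum of $E(S,w)$ over all subsamples under these weights.

**Theorem 2** *Let $0\le b<3/5-\alpha$. If $1/5<\alpha\le3/10$, then*
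$$E_r=n^{o_P(1)}\Big\{\frac{n^{1/5}}{r^3}+\frac1{\lambda^*r^4}\Big(\frac rn\Big)^{3/d}\Big\}. \tag{5}$$
*If $\alpha\le1/5$, then $E_r\ge n^{-2/5-o_P(1)}$.*

The subsample attaining (5) is obtained in two stages.

- **Stage 1.** Place about $r$ intervals of width $\delta\ll1/r$, up to a constant factor, evenly along each axis. Keep only rows whose coordinates all fall in these intervals.
- **Stage 2.** From these rows, choose equally many cases and controls in each interval, with prescribed signed moments of orders one to three.

Each cluster then disturbs the fit by about $\delta^3/(r\lambda^*)$. Stage 1 leaves about $n(r\delta)^d$ rows, and at least $r$ are needed. This explains the second term of (5), and Lemma 3 shows that no other arrangement does better. The first term arises because the weighted residuals lie on a lattice.

Cancelling moments with signs $\pm1$ is reminiscent of one-bit quantization (Daubechies and DeVore 2003). The difficulty here is that the same rows must work in all $d$ coordinates, with few rows to spare. We resolve it with the theorem of Frankston et al. (2021) on spread measures.

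## 3 The critical subsample size

Call $\alpha$ *sufficient* if, for some $\varepsilon>0$, $E_r\le n^{-2/5-\varepsilon}$ w.h.p. Put
$$\alpha_d=\max\Big\{\frac15,\ \frac{6d-15}{20d-15}\Big\}.$$

**Theorem 3** *Let $0<\alpha\le3/10$.*

*(a) If $\lambda^*=\lambda$, then $\alpha$ is sufficient if and only if $\alpha>\alpha_d$.*

*(b) If $\lambda^*=\lambda$ and $1/5<\alpha<\alpha_d$, there is $\varepsilon>0$ such that, for smooth weights, w.h.p. every subsample fit has $\|\tilde\eta-\eta_0\|_\infty\ge n^{-2/5+\varepsilon}$. If $d\ge10$ and $1/5<\alpha<\alpha_{d-3}$, this holds simultaneously for all weights in $[c/r,C/r]$.*

*(c) If $b\ge0$ and $3/5-\alpha-3(1-\alpha)/d\le b<3/5-\alpha$, then $\alpha$ is sufficient if and only if $\alpha>1/5$, for every $d$.*

Table 1 lists the exponents. Part (b) shows that, in the stated range, no subsample attains the full-data rate for estimating $\eta_0$ itself. Parts (a) and (c) show that enlarging the penalty lowers the critical exponent exactly when $d\ge7$.

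**Table 1** Critical exponent of the subsample size under residual weights

| $d$ | $\le6$ | 7 | 8 | 10 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Full-data penalty | 0.2 | 0.216 | 0.228 | 0.243 | 0.273 | 0.3 |
| Penalty as in Theorem 3(c) | 0.2 | 0.2 | 0.2 | 0.2 | 0.2 | 0.2 |

Clustering is necessary for these exponents. Take $\lambda^*=\lambda$, smooth weights and $1/5<\alpha\le3/10$. Suppose that, in some coordinate, a selected point is at distance at least $g$ from the other selected points and from the boundary. If the error is at most one, $\tilde f_j'''$ jumps there by at least $c/(r\lambda)$, which is much larger than $D$. A third difference on one side of the point then gives
$$E(S,w)\ge c\min\{1,\ g^3/(r\lambda)\}.$$
A space-filling subsample, with $g\asymp1/r$, therefore has error at least $cn^{4/5}r^{-4}$. It cannot reach $n^{-2/5}$ for any $\alpha$ in $(1/5,3/10)$, even when $d=1$.

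## 4 Conclusions

For logistic additive smoothing splines with residual weights, we determined the exponent of the smallest subsample that reproduces the full-data fit uniformly. Under the full-data penalty it depends on the dimension from seven components on. A larger penalty removes this dependence.

Several questions remain open. The upper bound uses the full-data fit and is not an efficient algorithm, and we have not proved it for equal weights. The lower bound uses the knots that (1) places at the selected points, so it does not cover a basis truncated to low rank. We also do not know the exact exponents for freely chosen weights or for the $L^2$ norm.

## Appendix A Proofs

**Proof of Lemma 1**
Group the cells into consecutive intervals $U_a$ of lengths between $h$ and $3h$. Write an additive function as $e=\sum_je_j$ with all $\int e_j$ equal, so that $\sum_j\|e_j\|_2^2\le\|e\|_2^2$. Put
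$$u_j(a)^2=h^{-1}\int_{U_a}\{e_j^2+\lambda'(e_j'')^2\}.$$
By Sobolev's inequality, $|e_j|+h|e_j'|\le Cu_j(a)$ on $U_a$. Replacing $e_j$ by its cell averages therefore changes it on $U_a$ by at most $Cu_j(a)/(hH)=o(1)u_j(a)$. For functions that are constant on cells, regularity compares $Q_0$ with $p_0$ directly. Hence
$$Q[e_j^21(x_j\in U_a)]+\lambda'\int_{U_a}(e_j'')^2\ge ch\,u_j(a)^2, \tag{A1}$$
$$Q[e^2]+\lambda'\sum_j\int(e_j'')^2\ge ch\sum_{j,a}u_j(a)^2. \tag{A2}$$

For each row, continue $\sigma$ linearly outside $[\eta_1(x_i)-1,\eta_1(x_i)+1]$, and modify the likelihood accordingly. By (A2), the modified objective is strongly concave. Its maximizer $\eta_1+e$ satisfies
$$Q[We\,\varphi(x_j)]+\lambda'\int e_j''\varphi''=G_j(\varphi),\qquad|G_j(\varphi)|\le\zeta|\varphi|_h,$$
with $c\le W\le1/4$. Taking $\varphi=e_j$ and summing over $j$ gives
$$h\sum_{j,a}u_j(a)^2\le C\zeta^2. \tag{A3}$$

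We localize with an exponential weight, as in Combes and Thomas (1973). Fix $t_0\in U_{a_0}$ and let $\chi(t)=\operatorname{sech}\{\kappa(t-t_0)/h\}$ with $0<\kappa<1$. Then $h|\chi'|$ and $h^2|\chi''|$ are at most $\kappa\chi$. On $U_a$, $\chi$ is within a constant factor of its maximum $\chi_a$.

Put $T_{jk}(a,a')=h^{-1}Q_0(x_j\in U_a,x_k\in U_{a'})$. These matrices have bounded row sums. Taking $\varphi=\chi e_j$ and using (A1),
$$c\sum_a\chi_au_j(a)^2\le C\sum_a\chi_au_j(a)\Big\{\kappa u_j(a)+\zeta+\sum_{k\ne j}(T_{jk}u_k)(a)\Big\}.$$
Fix $\kappa$ small and put $v_j=u_j^2$. The Cauchy–Schwarz inequality gives
$$v_j(a_0)\le C\zeta^2+C\sum_ae^{-c|a-a_0|}\sum_{k\ne j}(T_{jk}v_k)(a).$$
Thus $v\le C\zeta^2+Bv$ entrywise, where $B$ is nonnegative with bounded row sums. By regularity, $B=B_0+B_1$, where the entries of $B_0$ lie in $[0,Ch]$ and $B_1$ has spectral norm at most $Cn^{-\gamma}$.

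Let $A_0=0$ and $v^{(m)}=(v-A_m\zeta^2)_+$. By (A3), $B_0v^{(m)}\le B_0v\le C\zeta^2$. Therefore
$$v\le C(1+A_m)\zeta^2+B_1v^{(m)}.$$
With $A_{m+1}=C(1+A_m)$, the Euclidean norms satisfy $\|v^{(m+1)}\|\le Cn^{-\gamma}\|v^{(m)}\|$. Since $\|v^{(0)}\|\le C\zeta^2/h$, a bounded number of steps gives $\max v\le C\zeta^2$. So $\|e\|_\infty\le C\zeta<1$.

The modification is therefore inactive, and $\eta_1+e$ solves (2). By concavity and (A2), it is the unique maximizer of (1). □

**Proof of Lemma 2**
Chernoff's bound shows that, w.h.p., all one- and two-dimensional cell frequencies have relative error $O(n^{-1/4})$. So $P_n$ is regular.

Let $h=\lambda^{1/4}$. Conditionally on the covariates, Hoeffding's inequality and a union bound give, w.h.p.,
$$\big|P_n[(y-\mu_0)1(x_j\in I)]\big|\le Ch\rho \tag{A4}$$
for all intervals $I$ of length at most $3h$. Summation by parts on each $U_a$ yields
$$|P_n[(y-\mu_0)\varphi(x_j)]|\le C\rho(\|\varphi\|_1+h\|\varphi'\|_1)\le C\rho|\varphi|_h.$$
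Also $\lambda|\int f_{0j}''\varphi''|\le Ch^2|\varphi|_h\le C\rho|\varphi|_h$. Lemma 1 with $\eta_1=\eta_0$ gives $\|\hat\eta-\eta_0\|_\infty\le C\rho$.

By (3) and (A4), $\hat f_j'''$ oscillates by at most $C\rho/h^3$ on any interval of length $h$. The third difference of $\hat f_j$ with step $h/3$ on that interval is $O(\rho+h^2)$. It equals $(h/3)^3$ times a weighted average of $\hat f_j'''$. Hence $|\hat f_j'''|\le C\rho/h^3\le CD$. □

**Proof of Lemma 3**
Take $K=\lceil96d/\varepsilon\rceil$, and note that $\delta\ge n^{-2}$. Suppose that the conclusion fails for $S$. In each coordinate, cut $[0,1]$ into $\lceil r/K\rceil$ equal bins. Cut the selected points in each bin into consecutive *runs* of $K$ points, the last possibly shorter. There are at most $3r/K$ runs per coordinate.

*Step 1: constraints on one run.* For a run $t_1<\dots<t_m$, there is a cubic $P$ such that $F(t)=P(t)+\frac16\sum_l\xi_l(t-t_l)_+^3$ satisfies $|F|\le2\delta^3$ on $[t_1,t_m]$. On the gap of length $\Delta_l=t_{l+1}-t_l$, Markov's inequality for polynomials gives
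$$|F''|\le C\delta^3/\Delta_l^2,\qquad|F'''|\le C\delta^3/\Delta_l^3.$$
Let $c_0$ be the lower bound on $|\xi_i|$. Choose $C_1\ge1$ so that $|F'''|\le c_0/4$ on every *long* gap, meaning one with $\Delta_l>C_1\delta$. Let $\bar\Delta_l$ be the least number $2^iC_1\delta$, $i\ge0$, that is at least $\Delta_l$. Put $\bar\Delta_m=C_1\delta$.

Write $P''(t)=\beta_0+\beta_1t$. If the run has a long gap, the bounds on that gap show that $|\beta_0|,|\beta_1|\le C$, and we round both to multiples of $\delta^3$. Otherwise we set both to zero. For each long gap $l$, the rounded values satisfy
$$\Big|\beta_0+\beta_1t_l+\sum_{k<l}\xi_k(t_l-t_k)\Big|\le\frac{C\delta^2}{\bar\Delta_l},\qquad\Big|\beta_1+\sum_{k<l}\xi_k\Big|\ge\frac{c_0}2. \tag{A5}$$
The second inequality holds because adding $\xi_l$ to its argument gives $F'''$ on the gap, up to rounding.

Put $\Gamma_1=t_1$. For $l\ge2$, put $\Gamma_l=t_l-t_{l-1}$ if $\bar\Delta_l=C_1\delta$. Otherwise let $\Gamma_l$ be the first expression inside the absolute values in (A5). In both cases, $\Gamma_l$ lies in a known interval of length at most $C\delta\bar\Delta_{l-1}/\bar\Delta_l$. These lengths telescope. Thus $(\Gamma_1,\dots,\Gamma_m)$ lies in a box of volume at most
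$$(C\delta)^{m-1}\bar\Delta_1/\bar\Delta_m\le(C\delta)^mn^4. \tag{A6}$$

*Step 2: a volume bound.* Define the *record* of $S$ to consist of its indices and responses, its ordering and bin counts in each coordinate, all the $\bar\Delta_l$, and all the rounded pairs $(\beta_0,\beta_1)$. The number of records is at most
$$\binom nr2^r(r!)^d\,4^{rd}(C\log n)^{rd}(Cn^{12})^{3rd/K}. \tag{A7}$$
A record confines the $rd$ covariate values to a box $\Omega$ with sides at most $K/r$. It also defines a map $\Gamma:\Omega\to\mathbb R^{rd}$ by the formulas above.

Fix one configuration compatible with the record, and let $\Gamma^0$ be $\Gamma$ with the $\xi_k$ frozen at that configuration. The map $\Gamma^0$ is affine. Its matrix is block diagonal, with lower triangular blocks of size at most $K$. Its entries are bounded and, by (A5), its diagonal entries are bounded away from zero. Its inverse therefore has bounded $\ell^\infty$ operator norm.

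The difference $\Gamma-\Gamma^0$ consists of terms $\{\xi_n(x_k,y_k)-\xi_k^0\}(t_l-t_k)$. On $\Omega$, the first factor is $o(1)$ with Lipschitz constant $o(r)$. The second is $O(1/r)$ with Lipschitz constant two. So $\Gamma-\Gamma^0$ has Lipschitz constant $o(1)$, and $\Gamma$ has a $C$-Lipschitz inverse in the $\ell^\infty$ norm.

This inverse enlarges volumes by at most $C^{rd}$. By (A6) and Assumption 1, a given record occurs with probability at most $(C\delta)^{rd}n^{12rd/K}$.

*Step 3: the union bound.* Multiplying by (A7), the probability that some $S$ fails is at most
$$\big\{(n/r)(Cr\delta\log n)^dn^{48d/K}\big\}^r. \tag{A8}$$
Since $(n/r)(r\delta)^d=n^{-\varepsilon d}$, this tends to zero.

For arbitrary coefficients, round each $\xi_i$ to a multiple of $(r\delta)^3/K^4$. This changes $F$ by at most $\delta^3$. Add the rounded values to the record, so that $\Gamma$ is affine. The base in (A8) gains a factor $C(r\delta)^{-3}$. Since now $(n/r)(r\delta)^{d-3}=n^{-\varepsilon(d-3)}$, the bound again tends to zero. □

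**Proof of Theorem 1**
Write $E=E(S,w)$. We may assume $\varepsilon<1$, and also $E\le1$ because $\tau_d\to0$. Put
$$\tilde\xi_i=rw_i\{y_i-\sigma(\tilde\eta(x_i))\}.$$
For (a), take $\xi_n=\omega_n(y-\mu_0)$. By Lemma 2, $\tilde\xi_i=\xi_i+O(\rho+E)$.

Apply Lemma 3 with $\varepsilon/4$. On the resulting interval $[t_1,t_m]$, (3) shows that $r\lambda^*\tilde f_j$ is a cubic plus $\frac16\sum_l\tilde\xi_l(t-t_l)_+^3$. The difference $\tilde f_j-\hat f_j$ is within $2E$ of a constant. By Lemma 2, $\hat f_j$ is within $CDr^{-3}$ of a quadratic on this interval. Hence (4) gives
$$\delta^3\le Cr\lambda^*(E+Dr^{-3})+C(\rho+E)r^{-3}.$$
Divide by $r\lambda^*$. Since $r^4\lambda^*\to\infty$ and $\rho/(r^4\lambda^*)\le CDr^{-3}$, we obtain
$$n^{-3\varepsilon/4}\tau_d\le C(E+Dr^{-3}).$$
This proves (a). For (b), we have $c\le|\tilde\xi_i|\le C$, and we use the second part of Lemma 3 with $\xi_i=\tilde\xi_i$. □

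**Proof of Theorem 2, lower bounds**
Fix a small $\varepsilon>0$. Divide $[0,1]$ into $R=20\lceil\max(r,n^{1/5+2\varepsilon})\rceil$ equal intervals. Put $s=\lceil Rn^{-1/5-\varepsilon}\rceil$ and $\ell=s/R\asymp n^{-1/5-\varepsilon}$.

For $k\le R-s$, let $\psi_k(x_1)$ rise smoothly from zero to one on interval $k$, and fall back to zero on interval $k+s$. Use a rescaled fixed step function, so that $\|\psi_k^{(4)}\|_1\le CR^3$.

The variable $P_n[(y-\mu_0)\psi_k]$ is centered with variance of order $\ell/n$. By the Berry–Esseen and Chebyshev inequalities, w.h.p. all but $o(R)$ of these variables have absolute value between $(\ell/n)^{1/2}/\log n$ and $(\ell/n)^{1/2}\log n$. Replacing $\mu_0$ by $\hat\mu$ changes them by $O(\rho\ell)=o\{(\ell/n)^{1/2}/\log n\}$.

Now take any $S$, with weighted measure $Q$ and error $E$. At most $2r\le R/10$ indices $k$ have a selected point in interval $k$ or $k+s$. Since $\sum_k\psi_k\le2s$, at most $R/5$ indices have $r^{-1}\sum_{i\in S}\psi_k(x_{i1})>10\ell$. Choose $k$ outside all these exceptional sets, and put $Y=n^bP_n[(y-\hat\mu)\psi_k]$. Because $b+\alpha<3/5$,
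$$\frac{n^b(\ell/n)^{1/2}}{2\log n}\le|Y|=o(1/r).$$

The function $\psi_k$ equals zero or one at every selected point. Hence $Q[(y-\hat\mu)\psi_k]$ is an integer multiple of $\hat c/r$, and differs from $Y$ by at least $|Y|$. Using (2) for both fits,
$$|Y|\le\big|Q[(\sigma(\tilde\eta)-\hat\mu)\psi_k]\big|+\lambda^*\Big|\int(\tilde f_1-\hat f_1)\psi_k^{(4)}\Big|\le CE(\ell+\lambda^*R^3)\le CE\lambda^*R^3.$$
Thus
$$E_r\ge cn^{1/5-\varepsilon/2}R^{-3}/\log n.$$

For $\alpha\le1/5$, this is the last assertion of the theorem, since $\varepsilon$ is arbitrary. For $\alpha>1/5$ and small $\varepsilon$, we have $R=20r$, which gives the first term of (5). Combining it with Theorem 1(a) gives the second. □

**Proof of Theorem 2, upper bound**
We use two published results.

*Spread measures* (Frankston et al. 2021, Theorem 1.6). Let $\nu$ be a probability measure on $r$-element subsets of a finite set $X$. Suppose that, for every $m$, any $m$ given elements are all included with probability at most $\vartheta^m$. Then a uniformly random subset of $X$ of size at least $C\vartheta|X|\log r$ contains a member of the support of $\nu$, with probability tending to one as $r\to\infty$. The constant is universal. The theorem is stated there for uniform measures on multi-hypergraphs, and rational approximation gives this form.

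*Combinatorial Bernstein inequality* (Mackey et al. 2014, Corollary 10.3, applied to Hermitian dilations). Let the $H\times H$ matrices $Z_{il}$, $1\le i,l\le m$, sum to zero and have norm at most $R_0$. Put $V=m^{-1}\max(\|\sum Z_{il}Z_{il}^\top\|,\|\sum Z_{il}^\top Z_{il}\|)$. For a uniformly random permutation $\Pi$,
$$P\Big(\Big\|\sum_iZ_{i\Pi(i)}\Big\|\ge t\Big)\le2H\exp\{-ct^2/(V+R_0t)\}.$$

Fix a small $\varepsilon>0$ and put
$$\zeta=n^\varepsilon(n^{1/5}r^{-3}+\tau_d),\qquad\delta=(r\lambda^*\zeta)^{1/3},\qquad N=rn^{\varepsilon/4}.$$
The conditions on $\alpha$ and $b$ give
$$\zeta\to0,\qquad r\delta\to0,\qquad(r\delta)^d\ge n^{\varepsilon/3}r/n,\qquad N/n\le C\zeta. \tag{A9}$$
The last inequality uses $\alpha\le3/10$. It suffices to show that $E_r\le C\zeta$ w.h.p.

Let $L\ge10$ be a fixed integer, chosen below, and put $M=\lfloor r/(2L)\rfloor$. Write $r/2=L_1+\dots+L_M$ with $L_k\in\{L,L+1\}$. In the interior of $[(k-1)/M,k/M]$, choose an interval $J_k=[c_k,c_k+\delta]$ that lies inside a single cell $I_a$. Put $J=\bigcup_kJ_k$.

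*Step 1: a pool of rows independent of the target.* Let $\mathcal U$ be uniform on $J^d\times\{0,1\}$. By (A9) and Assumptions 1 and 2, the law of a row can be written as $(N/n)\mathcal U+(1-N/n)P'$ for a probability measure $P'$. Generate the data from this mixture, and call the rows drawn from $\mathcal U$ the *pool*.

Replace the pool rows by independent draws from $\mathcal U$. This gives a second dataset with the same law as the first. Denote its fit by $\check\eta=\sum_j\check f_j$, and its mean absolute residual by $\check c$. Lemma 2 applies to this fit. Given the indices of the pool, the fit is independent of the pool's values.

Put $h=\lambda^{1/4}$. W.h.p., each $U_a$ contains at most $CNh$ pool rows or replacements in each coordinate. The two score functionals at $\check\eta$ therefore differ by at most $C(N/n)|\varphi|_h$. Lemma 1 and (A9) give
$$\|\hat\eta-\check\eta\|_\infty+|\hat c-\check c|\le CN/n\le C\zeta. \tag{A10}$$

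*Step 2: moment conditions.* Put $\Theta=\check c/(r\lambda^*)$, so that $\Theta\delta^3=\check c\zeta$. For a coordinate $j$, let $q_k$ be the quadratic Taylor polynomial of $\check f_j$ at $k/M$, for $k=0,\dots,M$. Define $z_1,z_2,z_3$, depending on $j$ and $k$, by
$$(q_k-q_{k-1})(c_k+\delta v)=\tfrac16\Theta\delta^3(-3z_1v^2+3z_2v-z_3). \tag{A11}$$
The left side is $O(Dr^{-3})$ for $0\le v\le1$. Thus $z_p=O(n^{-\varepsilon}\sqrt{\log n})$, uniformly.

Call a subsample *matched* if, for every $j$ and $k$, it has exactly $L_k$ cases and $L_k$ controls with $x_{ij}\in J_k$, and their positions $u_i=(x_{ij}-c_k)/\delta$ satisfy
$$\Big|\sum_i(2y_i-1)u_i^p-z_p\Big|\le2n^{-5},\qquad p=1,2,3. \tag{A12}$$

*Step 3: a random matched configuration.* Independently for each $j$ and $k$, draw $L_k$ case positions and $L_k$ control positions uniformly from $[0,1]$. Condition on (A12) holding with tolerance $n^{-5}$.

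By van der Corput's lemma, the characteristic function of $(u,u^2,u^3)$ is $O(|\theta|^{-1/3})$. Any signed sum of at least ten independent copies therefore has a bounded continuous density. The full signed sum is a difference of two independent, identically distributed vectors, so its density is positive at zero. Since $z\to0$, the conditioning event has probability at least $cn^{-15}$.

After conditioning, any $m$ of the positions have joint density at most $C$ if $m\le2L-10$, and at most $Cn^{15}$ otherwise. In both cases the density is at most $\Lambda^m$, where
$$\Lambda=Cn^{15/(2L-10)}.$$
Choose $L$ so that $(2e\Lambda)^d\le n^{\varepsilon/8}$ for large $n$.

Now form $r/2$ case rows and $r/2$ control rows. In each coordinate, assign the case positions and the control positions to these rows by independent uniform permutations. In one coordinate, $m$ given rows fall in prescribed intervals $J_k$ with probability at most $\{2e(L+1)/r\}^m\le(2e/M)^m$. Thus any $m$ rows have joint covariate density at most $(2e\Lambda)^{dm}\le n^{\varepsilon m/8}$, relative to the uniform law on $(J^d)^m$.

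The empirical measure of these rows is regular w.h.p., with $p_0=1$. Each cell contains a fraction $\{1+O(H/r)\}/H$ of the positions, which settles $j=k$.

For $j\ne k$, treat the two response classes separately and put $m=r/2$. Let $g_i$ be the indicator vector of the cell containing position $i$, and let $\bar g$ be the average of the $g_i$. Apply the Bernstein inequality to
$$Z_{il}=(H/m)(g_i-\bar g)(g_l-\bar g)^\top.$$
Both $R_0$ and $V$ are $O(H/r)$. The required spectral norm is therefore $O\{(H\log n/r)^{1/2}\}$ w.h.p., which is polynomially small because $\alpha>1/5$.

*Step 4: finding the configuration in the pool.* Cut each $J_k$ into $n^6$ equal pieces. Let $X$ be the resulting set of boxes in $J^d$, each paired with a response. By the density bound, the rows of Step 3 occupy distinct elements of $X$ w.h.p.

Condition on distinctness and regularity, and let $\nu$ be the law of the occupied set. The density bound shows that $\nu$ satisfies the spread condition with
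$$\vartheta=2rn^{\varepsilon/8}/|X|.$$

W.h.p., the pool occupies at least $N/2$ elements of $X$. Given their number, these form a uniformly random subset, independent of $\check\eta$. Since $\vartheta|X|\log r=o(N)$, the pool w.h.p. covers a member of the support of $\nu$.

Take one pool row from each element of this member, and call the result $S$. Moving points within their pieces changes each moment by $O(n^{-6})$ and does not change their cells. So $S$ is matched and its empirical measure is regular.

*Step 5: the fit on $S$.* Define $\eta_1=\sum_jf_{1j}$ by
$$f_{1j}(t)=q_0(t)+\frac\Theta6\sum_{i\in S}(2y_i-1)(t-x_{ij})_+^3.$$
To the right of $J_k$, the cubic terms of the rows in $J_k$ cancel. By (A11) and (A12), these rows contribute $q_k-q_{k-1}$ plus a remainder. The remainder and its first two derivatives are $O(\Theta\delta n^{-5})$, so the sum of all remainders is $O(n^{-4})$.

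Hence $f_{1j}=q_k+O(n^{-4})$ between $J_k$ and $J_{k+1}$, and similarly near the two endpoints. On $J_k$ we have $f_{1j}=q_{k-1}+O(\Theta\delta^3+n^{-4})$. Taylor's theorem and (A10) give
$$\|\eta_1-\hat\eta\|_\infty\le C\zeta. \tag{A13}$$

By (3), $q_0$ and $q_M$ are affine. Thus $f_{1j}''(0)=0$, $f_{1j}''(1)=O(n^{-4})$, and $f_{1j}'''$ vanishes near both endpoints. Put $h_*=(\lambda^*)^{1/4}$. Integration by parts, with $|\varphi'(1)|\le Ch_*^{-2}|\varphi|_{h_*}$, gives
$$\lambda^*\int f_{1j}''\varphi''=\frac{\check c}r\sum_{i\in S}(2y_i-1)\varphi(x_{ij})+O(n^{-4})|\varphi|_{h_*}.$$
Let $Q$ be the measure of $S$ with residual weights. By (A13),
$$Q\big[(y-\sigma(\eta_1))\varphi(x_j)\big]=\frac{\hat c}r\sum_{i\in S}\{2y_i-1+O(\zeta)\}\varphi(x_{ij}).$$
Regularity gives $r^{-1}\sum_{i\in S}|\varphi(x_{ij})|\le C|\varphi|_{h_*}$. By (A10), the two displays therefore differ by at most $C\zeta|\varphi|_{h_*}$. Lemma 1 gives $\|\tilde\eta-\eta_1\|_\infty\le C\zeta$, and (A13) completes the proof. □

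**Proof of Theorem 3**
By Theorem 2, no $\alpha\le1/5$ is sufficient in (a) or (c). For $\alpha>1/5$, the two terms in (5) have exponents
$$\frac15-3\alpha<-\frac25\qquad\text{and}\qquad\frac45-b-4\alpha-\frac{3(1-\alpha)}d.$$
When $b=0$, the second exponent is less than $-2/5$ exactly when $\alpha>(6d-15)/(20d-15)$. This proves (a).

In the ranges of (b), $\tau_d$ or $\tau_{d-3}$, respectively, is polynomially larger than $n^{-2/5}$. Theorem 1, Lemma 2 and the triangle inequality give the claim.

Under the condition in (c), the second exponent is at most the first, which proves (c). □
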